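# Optimal Horizon Scaling of Logarithmic Regret in Online Multi-step-ahead Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines the order of the regret for online $H$-step-ahead prediction of an unknown, marginally stable linear stochastic system. Qian and Zheng bounded the regret after $N$ predictions by $H^{4\kappa+1}\log^7N$, up to factors logarithmic in $H$, where $\kappa$ is the size of the largest marginal Jordan block. We give a tuning-free least-squares algorithm whose regret is almost surely $\mathcal O(H^{\gamma}\log N)$, with $\gamma=\max\{2\kappa_{\rm r}-1,\,2\kappa_{\rm c}\}$. Here $\kappa_{\rm r}$ and $\kappa_{\rm c}$ are the largest block sizes at real and at non-real eigenvalues on the unit circle. Matching almost-sure lower bounds, valid for all prediction policies, show that neither $\gamma$ nor the factor $\log N$ can be improved. In particular, the optimal exponent is $2\kappa-1$ when $1$ is the only marginal eigenvalue, and an undamped oscillation costs one more power of $H$.

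**Index Terms:** Online learning, multi-step prediction, Kalman filter, regret lower bounds.

## I. Introduction

Planning and predictive control need forecasts of a system's output many steps ahead. For a known linear Gaussian model, the Kalman filter supplies the best such forecast [2]. When the model is unknown, the forecast has to be learned along the trajectory. The cost of learning is measured by the regret, which is the cumulative squared error in excess of that of the Kalman predictor.

For one-step prediction, regression on past data gives polylogarithmic regret even for marginally stable systems [3]–[5]. A bound of order $\log^3N$ is given in [6]. Pai and Zheng [7] obtain order $\log^2N$ under bounded nonstochastic noise, assuming either model knowledge or a real spectrum.

Less is known about longer horizons. Lai and Ying [8] analyze multi-step adaptive predictors for ARMAX models of known order, and Somalwar et al. [10] compare the efficiency of single-step and multi-step estimators. Ing, Lin and Yu [9] treat scalar finite-order autoregressions with a simple root at $1$. They find the exact coefficient of $\log N$ for the plug-in and direct least-squares predictors, and both coefficients grow at least as $H^2$. The closest work is that of Qian and Zheng [1], who consider general partially observed systems with inputs. Their main theorem states that

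$$\mathcal R_N\le MH^{4\kappa+1}\beta^3\,\mathcal O(\log^7N),\qquad \beta=\frac{\mathcal O(\kappa+\log H)}{\log(1/\rho(A-LC))}, \tag{1}$$

provided that the closed-loop matrix $A-LC$ of the filter is diagonalizable.

We replace (1) by the optimal order in both $H$ and $N$. Our contributions are twofold. First, we construct an algorithm with regret $\mathcal O(H^\gamma\log N)$ almost surely, for all $H$ at once (Theorem 1). It needs neither diagonalizability nor any knowledge of the system. It learns a fixed number of short-range forecasts and extends them to horizon $H$ by polynomial division. Second, we prove matching lower bounds for every policy (Theorem 2). They identify two costs: $H^{2\kappa-1}\log N$ for learning the input matrix, and $H^{2\kappa_{\rm c}}\log N$ for learning a frequency.

Several ingredients have precedents. The value of detecting unit roots before forecasting is studied in [11], [12]. A preliminary long autoregression and filtering by an estimated denominator are classical devices [13], [14]. Our least-squares inequality uses the potential of Lai and Wei [15]. The control of growing regressors by the Cayley–Hamilton theorem comes from [3], [4], and powers of companion matrices also appear in [1]. Lemma 5 is a pathwise version of Rissanen's bound [16], which Ploberger and Phillips [17] extended to nonstationary models.

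*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms, and $\|x\|_V^2=x^{\mathsf T}Vx$. The letter $T$ ranges over powers of two. For random $X_T$, we write $X_T=\mathcal O(a_T)$ if, almost surely, $\|X_T\|$ is at most a deterministic multiple of $a_T$ for all large $T$. The symbol $\tilde{\mathcal O}$ allows an additional fixed power of $\log T$, and its constant may depend on $H$. Constants $M$ are deterministic and independent of $H$ and $N$. We write $\Xi$ for an almost surely finite random variable that does not depend on $N$. Both $M$ and $\Xi$ may change from line to line.

## II. Preliminaries and problem statement

### A. Linear stochastic system and the Kalman filter

As in [1], consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0, \tag{2}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $u_k\in\mathbb R^{n_u}$, $n_u\ge1$. The vectors $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $u_k\sim\mathcal N(0,I)$ are all independent, and $Q,R\succ0$.

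**Assumption 1.** $\rho(A)\le1$ and $(A,C)$ is detectable.

Let $P$ be the stabilizing solution of the filtering Riccati equation, and put

$$L=APC^{\mathsf T}(CPC^{\mathsf T}+R)^{-1},\qquad F=A-LC,\qquad K=[L,\ B].$$

Then $\rho(F)<1$. We work in steady state, so $x_0\sim\mathcal N(0,P)$ independently of the noises and inputs. With $\zeta_k=(y_k,u_k)$ and $\hat x_0=0$, the Kalman filter is

$$\hat x_{k+1}=F\hat x_k+K\zeta_k=A\hat x_k+Le_k+Bu_k,\qquad y_k=C\hat x_k+e_k. \tag{3}$$

The innovations $e_k$ are i.i.d. $\mathcal N(0,CPC^{\mathsf T}+R)$ and independent of the inputs [2]. Let $\mathcal F_k=\sigma(\zeta_0,\dots,\zeta_k)$. All signals in (3) are set to zero at negative times.

### B. Optimal multi-step prediction policy

Given the outputs up to time $k$ and the inputs up to time $k+H-1$, the conditional mean of $y_{k+H}$ is

$$\bar y_{k+H}=CA^{H-1}\hat x_{k+1}+\sum_{j=0}^{H-2}CA^jB\,u_{k+H-1-j}. \tag{4}$$

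By (3), the error $r_{k+H}=y_{k+H}-\bar y_{k+H}$ is a fixed linear function of $e_{k+1},\dots,e_{k+H}$.

### C. Problem statement

A policy produces $\tilde y_{k+H}$ as a measurable function of $y_0,\dots,y_k$ and $u_0,\dots,u_{k+H-1}$. Its regret is

$$\mathcal R_N=\sum_{k=1}^N\|y_{k+H}-\tilde y_{k+H}\|^2-\sum_{k=1}^N\|y_{k+H}-\bar y_{k+H}\|^2 .$$

Let $\kappa_\lambda$ be the size of the largest Jordan block of $A$ at $\lambda$, with $\kappa_\lambda=0$ if $\lambda$ is not an eigenvalue. Define

$$\kappa_{\rm r}=\max\{\kappa_1,\kappa_{-1}\},\qquad \kappa_{\rm c}=\max_{|\lambda|=1,\ \lambda\ne\pm1}\kappa_\lambda,$$

$$\kappa=\max\{\kappa_{\rm r},\kappa_{\rm c}\},\qquad \gamma=\max\{2\kappa_{\rm r}-1,\ 2\kappa_{\rm c}\}.$$

In [1], $\kappa$ is defined as $\kappa_1$ but enters through the estimate $\|A^j\|\le Mj^{\kappa-1}$. We therefore read (1) with the $\kappa$ above. Our goal is the smallest achievable growth of $\mathcal R_N$ in $N$, and then of its leading coefficient in $H$.

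## III. Main results

### A. Multi-step-ahead extrapolation model

For a real monic polynomial $q$ of positive degree, divide $z^j$ by $q$:

$$z^j=\operatorname{quo}_j(z)\,q(z)+\sum_{i<\deg q}\alpha_{j,i}(q)z^i .$$

Write $\alpha_j(q)$ for the coefficient vector of the remainder, padded with zeros when needed.

**Lemma 1.** We have

$$CA^j=\sum_i\alpha_{j,i}(q)\,CA^i+C\operatorname{quo}_j(A)\,q(A). \tag{5}$$

For fixed $j$ and degree, $\alpha_j$ and $\operatorname{quo}_j$ are continuous in $q$. Suppose the roots of $q$ lie in the closed unit disk. If those on the circle have multiplicity at most $\mu\ge1$, then $\|\alpha_j(q)\|\le M(j+1)^{\mu-1}$, with $M$ depending on $q$. If none lies on the circle, then $\|\alpha_j(q)\|$ decays geometrically.

*Proof.* The identity and the continuity follow from the division algorithm. Moreover, $\alpha_j(q)=\mathcal A^j\alpha_0(q)$, where $\mathcal A$ represents multiplication by $z$ modulo $q$. The minimal polynomial of $\mathcal A$ is $q$, so its Jordan form gives the bounds. ∎

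Thus, if $q$ nearly annihilates $A$, the predictor (4) is determined by $CA^i\hat x_{k+1}$ and $CA^iB$ for $i<\deg q$. Raising the multiplicity of an estimated root shrinks the last term of (5). For a root on the circle, it also raises the bound on $\|\alpha_j\|$ by a factor $j$. The eigenvalues $\pm1$ can be identified exactly, so they need no increase. A non-real marginal eigenvalue needs an increase by one, but only where (5) multiplies the growing state.

### B. Online learning and regret guarantee

**Locating the modes.** At each time $T=2^l$ we run the following *pilot* procedure.

1. Put $p=2\lceil\log^2T\rceil$. Regress $y_k$ on $Z_k=(\zeta_{k-1},\dots,\zeta_{k-p})$ over $p\le k\le T$, with ridge parameter $1$. Call the coefficient blocks $\hat G_0,\dots,\hat G_{p-1}$. With a superscript $y$ denoting the first $m$ columns, compute
$$\hat W_j=\hat G_j+\sum_{i<j}\hat G_i^y\hat W_{j-1-i},\qquad 0\le j<p.$$

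2. For a matrix sequence $\hat X$, define the residual of $q(z)=\sum q_iz^i$ as $\sum_{j<p/2}\|\sum_iq_i\hat X_{i+j}\|_F^2$. Find the least degree, at most $p/2$, at which a real monic polynomial has residual at most $T^{-1/2}$. Take the monic minimizer of that degree. This gives $\hat a_T$ from $\hat W$, and $\hat c_T$ from $\hat G$.

3. Link roots of $\hat a_T$ that are within $1/\log T$ of each other. For each resulting cluster, record its size $\hat\kappa$ and its mean $\check\lambda$, counting multiplicities. If $\check\lambda$ is within $1/\log T$ of $\pm1$, set $\hat\lambda=\pm1$. Otherwise, if $|\check\lambda|\le1-1/\log T$, call the cluster *stable* and set $\hat\lambda=\check\lambda$. Call the remaining clusters *oscillatory*.

4. For an oscillatory cluster, let $f(z)=\sum f_iz^i$ be the product of $(z-\check\nu)^{2\hat\kappa_\nu}$ over all other clusters, with means $\check\nu$ and sizes $\hat\kappa_\nu$. Put $s_t=\sum_if_iy_{t+i}$, $\ell=\lfloor T^{1/4}\rfloor$, and
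$$\hat\lambda=\frac{\check\lambda}{|\check\lambda|}\exp\Big(\frac{\mathrm i}{\ell}\operatorname{Arg}\big(\check\lambda^{-\ell}\,s_{T/2}^*\,s_{T/2+\ell}\big)\Big). \tag{6}$$

5. Return
$$q_T^u=\prod_{\rm all}(z-\hat\lambda)^{\hat\kappa}\prod_{\rm stable}(z-\hat\lambda),\qquad q_T^x=q_T^u\prod_{\rm oscillatory}(z-\hat\lambda). \tag{7}$$

The pilot *fails* if a step has no uniquely defined result, if $\hat a_T$ or $\hat c_T$ is constant, or if the polynomials (7) are not real. Both polynomials have degree at most $2\deg\hat a_T$.

**Short-range least squares.** A new *stage* starts at each time $S=2^{2^l}$. It is trained from time $S$ onward and is used for $2S\le k<2S^2$. Put

$$d=\deg\hat a_S,\quad d'=\deg\hat c_S,\quad D=2d+1,\quad J=4d+2,\quad \hat c^\sharp(z)=z^{d'}\hat c_S(1/z).$$

Let $\mathsf z$ be the unit delay. Define $\chi_t$ by $\hat c^\sharp(\mathsf z)^J\chi_t=\zeta_t$, with $\chi_t=0$ for $t<0$, and set

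$$\phi_k=(\chi_k,\dots,\chi_{k-Jd'+1}),\qquad U_k=(u_{k+1},\dots,u_{k+D-1}),$$

$$\Phi_k=(\phi_k,U_k),\qquad Y_k=(y_{k+1},\dots,y_{k+D}).$$

We maintain $D$ interlaced ridge regressions,

$$\hat\Theta_k=\Big(\sum_tY_t\Phi_t^{\mathsf T}\Big)V_k^{-1},\qquad V_k=(\log S)I+\sum_t\Phi_t\Phi_t^{\mathsf T}, \tag{8}$$

where $t$ runs over $k-D,k-2D,\dots$ subject to $t\ge S$. Split $\hat\Theta_k=[\hat\Theta^\phi_k,\hat\Theta^u_k]$ according to $\Phi_k$. For $0\le i<2d$, define:

- $\hat\mu_{k,i}$, the block of $\hat\Theta_k^\phi\phi_k$ in the position of $y_{k+1+i}$, which estimates $CA^i\hat x_{k+1}$;
- $\hat\Psi_{k,i}$, the block of $\hat\Theta^u_k$ that maps $u_{k+1}$ to $y_{k+2+i}$, which estimates $CA^iB$.

Both are $\mathcal F_k$-measurable.

**Extrapolation.** For $T\le k<2T$, the prediction is

$$\tilde y_{k+H}=\sum_i\alpha_{H-1,i}(q_T^x)\,\hat\mu_{k,i}+\sum_{j=0}^{H-2}\sum_i\alpha_{j,i}(q_T^u)\,\hat\Psi_{k,i}\,u_{k+H-1-j}. \tag{9}$$

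> **Algorithm 1: Extrapolated online prediction**
>
> For $k=1,2,\dots$:
> 1. Observe $y_k$. If $k\ge2$ is a power of two, run the pilot.
> 2. Update (8) for each stage with $S\le k<2S^2$ whose pilot did not fail.
> 3. Select $T$ and $S$ with $T\le k<2T$ and $2S\le k<2S^2$.
> 4. If both pilots exist and did not fail, and $\deg\hat a_T=\deg\hat a_S$, predict by (9). Otherwise predict $0$.

**Theorem 1.** Under Assumption 1, there is a constant $M$, depending only on $(A,B,C,Q,R)$, such that Algorithm 1 satisfies, almost surely,

$$\limsup_{N\to\infty}\frac{\mathcal R_N}{\log N}\le MH^{\gamma}\qquad\text{for every }H\ge1 .$$

Compared with (1), the factor $\beta^3\log^7N$ becomes $\log N$. The exponent $4\kappa+1$ becomes $2\kappa-1$ if $\kappa_{\rm r}>\kappa_{\rm c}$, and $2\kappa$ otherwise. For a fixed system, the amortized cost of step $k$ is $\mathcal O(H+\operatorname{poly}\log k)$ operations, plus one root computation per pilot.

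Like (1), the theorem concerns a fixed system and large $N$. We do not bound the transient, and we do not claim that $M$ is uniform over systems.

The proof uses only the form (3) with $F$ stable. It also covers systems without inputs, where the second sum in (9) is absent and the exponent drops to $\max\{2\kappa_{\rm r}-2,2\kappa_{\rm c}\}$. For the autoregressions of [9] with Gaussian noise, this gives a coefficient of $\log N$ that is bounded in $H$.

### C. Optimality of the regret bound

A policy can hard-code one system and have zero regret on it, so a lower bound must allow exceptional systems. In the next result they form a null set. Let

$$\mathcal W_H=\sum_{j=0}^{H-1}(CA^j)^{\mathsf T}CA^j .$$

**Theorem 2.** Let Assumption 1 hold. In each part, the policy may know all parameters except the one that varies.

(a) Fix $(A,C,Q,R)$ with $C\neq0$. There is $c_0>0$ such that, for every $H$, every policy and Lebesgue-almost every $B$,

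$$\liminf_{N\to\infty}\frac{\mathcal R_N}{\log N}\ge\frac12\lambda_{\max}(Q\mathcal W_H)\ge c_0H^{\max\{2\kappa-1,\,0\}}\quad\text{almost surely.}$$

(b) Fix $(A,B,C,Q,R)$ with $\kappa_{\rm c}\ge\max\{\kappa_{\rm r},1\}$. There is a smooth curve $\omega\mapsto A_\omega$ through $A$ along which Assumption 1 holds and $\kappa_{\rm r},\kappa_{\rm c}$ are constant. There are also $c_0>0$ and $H_0$ such that, for every $H\ge H_0$, every policy and almost every $\omega$, the system $(A_\omega,B,C,Q,R)$ satisfies

$$\liminf_{N\to\infty}\frac{\mathcal R_N}{\log N}\ge c_0H^{2\kappa_{\rm c}}\quad\text{almost surely.}$$

Part (a) matches Theorem 1 when $\kappa_{\rm r}>\kappa_{\rm c}$ or $\kappa=0$. Part (b) matches it in all remaining cases.

## IV. Technical proofs

### A. Proof of Theorem 1

*1) Decomposition of regret.* Put $\Delta_k=\tilde y_{k+H}-\bar y_{k+H}$ and $\mathcal L_N=\sum_{k=1}^N\|\Delta_k\|^2$.

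**Lemma 2.** For every policy and every $\epsilon>0$, $|\mathcal R_N-\mathcal L_N|\le\epsilon\mathcal L_N+\Xi$. Hence $\mathcal R_N/\log N$ and $\mathcal L_N/\log N$ almost surely have the same upper and lower limits.

*Proof.* We have $\mathcal R_N-\mathcal L_N=-2\sum_k\Delta_k^{\mathsf T}r_{k+H}$. Apply Lemma 6(i) of the Appendix to $\pm\Delta_k$ on each residue class modulo $H$. The filtration is generated by all inputs and the innovations up to time $k$. ∎

The data and the benchmark depend on $(A,K,C)$ only through the matrices $CA^jK$. In this subsection and in Appendices B and C, we may therefore take $(A,K,C)$ to be a minimal realization.

This reduction preserves the hypotheses. The controllable subspace $\mathcal C$ and the unobservable subspace $\mathcal U$ are invariant under both $A$ and $F$, and the two matrices induce the same maps on $\mathcal U$ and on $\mathbb R^n/\mathcal C$. Thus only stable modes are removed, the Jordan blocks on the unit circle are unchanged, and $F$ remains stable. The triple $(F,K,C)$ is also minimal.

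If the minimal dimension is zero, then $\bar y_{k+H}=0$. Steps 1 and 2 of Appendix B then give $\hat a_T=1$ eventually, so the algorithm eventually predicts $0$. We exclude this case from now on.

*2) Term-wise analysis of the regret.* Let $a$ and $c$ be the minimal polynomials of $A$ and $F$, with degrees $d$ and $d'$. Define

$$\delta_1=T^{-5/8},\qquad\delta_r=T^{-1}\ \ (r\ge2),\qquad\text{so that}\quad\delta_r^{\,r+1}T^{r-1/2}\le T^{-3/4}. \tag{10}$$

**Lemma 3.** Almost surely, for all large $T$, the pilot does not fail and $\hat a_T,\hat c_T$ have degrees $d,d'$. Its clusters correspond to the distinct eigenvalues $\lambda$ of $A$, with the correct types and with $\hat\kappa=\kappa_\lambda$. Moreover, $\hat c_T-c=\tilde{\mathcal O}(T^{-1/2})$, and

$$\hat\lambda-\lambda=\begin{cases}0,&\lambda=\pm1,\\ \tilde{\mathcal O}(T^{-1/2}),&|\lambda|<1,\\ \tilde{\mathcal O}(\delta_{\kappa_\lambda}),&\text{otherwise.}\end{cases}$$

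Finally,

$$q_T^u(A)=\tilde{\mathcal O}(T^{-5/8}),\qquad\max_{k\le2T}\|q_T^x(A)\hat x_k\|=\tilde{\mathcal O}(T^{-3/4}). \tag{11}$$

**Lemma 4.** For $k$ beyond an almost surely finite time $k_0$, define

$$\sigma_k^2=\sum_{i<2d}\Big(\|\hat\mu_{k,i}-CA^i\hat x_{k+1}\|^2+\|\hat\Psi_{k,i}-CA^iB\|_F^2\Big).$$

Then $\sum_{k=k_0}^N\sigma_k^2\le M\log N+\Xi$, and the matrices $\hat\Psi_{k,i}$ are almost surely bounded.

These lemmas are proved in Appendices B and C.

*3) Combining the terms.* Write $\Delta_k=\Delta_k^x+\Gamma_k\mathbf u_k$. Here $\mathbf u_k=(u_{k+H-1},\dots,u_{k+1})$, and $\Delta_k^x$ and $\Gamma_k=[\Gamma_{k,0},\dots,\Gamma_{k,H-2}]$ are $\mathcal F_k$-measurable. By (4), (5), (9), (11) and the Cauchy–Schwarz inequality, uniformly for $T\le k<2T$,

$$\|\Delta^x_k\|\le\|\alpha_{H-1}(q_T^x)\|\,\sigma_k+\tilde{\mathcal O}(T^{-3/4}),\qquad\|\Gamma_{k,j}\|_F\le\|\alpha_j(q_T^u)\|\,\sigma_k+\tilde{\mathcal O}(T^{-5/8}).$$

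The squares of both remainders are summable over all $k$.

Fix an integer $s$, and apply Lemma 6(ii) to $\mathbf 1\{\|\Gamma_k\|^2\le s\}\Gamma_k\mathbf u_k$ on each residue class modulo $H$, with filtration $\mathcal F_k$. Since $\sup_k\|\Gamma_k\|<\infty$ almost surely, the indicators all equal one for some $s$. Therefore

$$\sum_{k\le N}\|\Gamma_k\mathbf u_k\|^2\le2\sum_{k\le N}\|\Gamma_k\|_F^2+\Xi .$$

By Lemma 3, $q_T^x$ and $q_T^u$ converge to deterministic polynomials $q^x$ and $q^u$. Lemma 4 now gives

$$\limsup_{N\to\infty}\frac{\mathcal L_N}{\log N}\le M\Big(\|\alpha_{H-1}(q^x)\|^2+\sum_{j=0}^{H-2}\|\alpha_j(q^u)\|^2\Big).$$

The roots of $q^u$ on the unit circle have multiplicity at most $\kappa$. Those of $q^x$ have multiplicity at most $\kappa_{\rm r}$ if real, and at most $\kappa_{\rm c}+1$ otherwise. By Lemma 1, the right side is at most

$$M\big(H^{\max\{2\kappa_{\rm r}-2,\,2\kappa_{\rm c}\}}+H^{\max\{2\kappa-1,\,0\}}\big)\le2MH^\gamma .$$

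Lemma 2 and a countable union over $H$ finish the proof. ∎

### B. Proof of Theorem 2

We return to the original realization (2). The idea is to turn an $H$-step policy into a one-step forecast of the state, made by an observer who also sees past states. Let $\mathcal H_k$ be generated by all inputs and by $(x_t,y_t)_{t\le k}$. The next lemma, proved in Appendix D, limits the accuracy of any such observer.

**Lemma 5.** Let $(A_\theta,B_\theta,C,Q,R)$ be a smooth family satisfying Assumption 1, indexed by an interval, with laws $\mathbb P_\theta$. Suppose some $\mathcal H_T$-measurable estimators satisfy $\hat\theta_T-\theta=\tilde{\mathcal O}(T^{-1/2})$ under $\mathbb P_\theta$ for almost every $\theta$. Let $\tilde x_{k+1}$ be any $\mathcal H_k$-measurable forecasts that do not use $\theta$, and put

$$\mathcal D_N=\sum_{k<N}\|A_\theta x_k+B_\theta u_k-\tilde x_{k+1}\|_{Q^{-1}}^2 .$$

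Then, for almost every $\theta$, $\liminf_N\mathcal D_N/\log N\ge1$ holds $\mathbb P_\theta$-almost surely.

*1) Unknown input matrix.* Choose $b$ with $b^{\mathsf T}Q^{-1}b=1$ and $b^{\mathsf T}\mathcal W_Hb=\lambda_{\max}(Q\mathcal W_H)$. Fix any $B_0$, and obtain $B_\theta$ by adding $\theta b$ to its first column. Let $u_k^1$ be the first input coordinate. Since

$$b^{\mathsf T}Q^{-1}(x_{k+1}-Ax_k-B_0u_k)=\theta u_k^1+b^{\mathsf T}Q^{-1}w_k,$$

scalar least squares provides the estimator required by Lemma 5.

The gain $L$ does not depend on $B$. As a function of the data, the benchmark is therefore $\bar y^{(0)}_{k+H}+\theta g_k$, where

$$g_k=CA^{H-1}\sum_{j=0}^kF^jb\,u^1_{k-j}+\sum_{j=0}^{H-2}CA^jb\,u^1_{k+H-1-j}.$$

By the ergodic theorem, $N^{-1}\sum_{k<N}\|g_k\|^2$ converges almost surely to a constant $\bar g\ge b^{\mathsf T}\mathcal W_Hb$.

Let $\tilde\theta_T$ be the least-squares coefficient of $\tilde y_{k+H}-\bar y^{(0)}_{k+H}=\theta g_k+\Delta_k$ on $g_k$, over $T/2\le k<T$. Then

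$$(\tilde\theta_T-\theta)^2\sum_{T/2\le k<T}\|g_k\|^2\le\sum_{T/2\le k<T}\|\Delta_k\|^2 .$$

For $T\le k<2T$, forecast $\tilde x_{k+1}=Ax_k+B_{\tilde\theta_T}u_k$. The contribution of these times to $\mathcal D_N$ is at most

$$(\tilde\theta_T-\theta)^2\sum_{T\le k<2T}(u_k^1)^2\le\frac{2+o(1)}{\bar g}\sum_{T/2\le k<T}\|\Delta_k\|^2 .$$

Hence $\mathcal D_N\le(2+\epsilon)\mathcal L_N/\bar g+\Xi$ for every $\epsilon>0$. Lemmas 2 and 5 give the first inequality of (a) for almost every $\theta$. Since $B_0$ was arbitrary, Fubini's theorem gives it for almost every $B$.

For the second inequality, note that $\lambda_{\max}(Q\mathcal W_H)\ge n^{-1}\lambda_{\min}(Q)\sum_{j<H}\|CA^j\|_F^2$, and the term $j=0$ is positive. If $\kappa\ge1$, let $v$ generate a Jordan chain of length $\kappa$ at a marginal eigenvalue $\lambda$. Detectability gives $C(A-\lambda I)^{\kappa-1}v\ne0$, so $\|CA^jv\|/j^{\kappa-1}$ has a positive limit. This proves (a).

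*2) Unknown frequency.* Here $\kappa=\kappa_{\rm c}$. We proceed in four steps.

**The curve.** Let $X_\lambda$ be the companion matrix of $(z-\lambda)^\kappa$, with ones on the superdiagonal and the coefficients in the last row. Let $\mathbf e_i$ denote the standard basis of $\mathbb C^\kappa$. We have $\mathbf e_1^{\mathsf T}X_\lambda^i=\mathbf e_{i+1}^{\mathsf T}$ for $i<\kappa$, and $(X_\lambda-\lambda I)^\kappa=0$. Consequently,

$$X_\lambda-X_{\lambda'}=\mathbf e_\kappa\mathbf e_1^{\mathsf T}(X_\lambda-\lambda'I)^\kappa. \tag{12}$$

Take a Jordan block of $A$ of size $\kappa$ at $e^{\mathrm i\omega_0}$, with $0<\omega_0<\pi$. The real Jordan form provides a matrix $E\in\mathbb C^{n\times\kappa}$ with $AE=EX_{e^{\mathrm i\omega_0}}$ and a real $A$-invariant subspace $\mathcal V$. Every $x\in\mathbb R^n$ is uniquely $\operatorname{Re}(E\psi)$ plus an element of $\mathcal V$, with $\psi\in\mathbb C^\kappa$. Define the real matrix $A_\omega$ by

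$$A_\omega E=EX_{e^{\mathrm i\omega}},\qquad A_\omega=A\ \text{ on }\mathcal V .$$

Restrict $\omega$ to a small compact interval $\mathcal I\subset(0,\pi)$ around $\omega_0$. Then Assumption 1 holds and $\kappa_{\rm r},\kappa_{\rm c}$ are constant. The gain $L_\omega$ is smooth by the implicit function theorem, because the linearized Riccati map $Y\mapsto FYF^{\mathsf T}-Y$ is invertible. After shrinking $\mathcal I$, the matrices $F_\omega=A_\omega-L_\omega C$ are strict contractions in a common norm.

Discard the finitely many $\omega$ for which $e^{\mathrm i\omega}$ is an eigenvalue of $A|_{\mathcal V}$. Among the pilot's oscillatory roots in the upper half-plane, take one farthest from the spectrum of $A|_{\mathcal V}$. Let $\hat\omega_T$ be its argument, projected onto $\mathcal I$, and use $\omega_0$ if this is undefined. Lemma 3 gives $\hat\omega_T-\omega=\tilde{\mathcal O}(\delta_\kappa)$, so Lemma 5 applies.

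**Sensitivity of the benchmark.** Fix $T$. Unprimed symbols now refer to the true $\omega$, with $\lambda=e^{\mathrm i\omega}$. Primed symbols refer to the model $\omega'=\hat\omega_T$, whose filter is run on the same data from time $0$. Write $\approx$ for equality up to $\tilde{\mathcal O}(T^{-5/8})$, uniformly over $k\le2T+H$.

Let $\psi_k$ be the coordinate of $x_k$, and put

$$\mathbf b=E\mathbf e_\kappa,\qquad\eta_k=\mathbf e_1^{\mathsf T}(X_\lambda-\lambda'I)^\kappa\psi_k .$$

By (12), $(A-A')x_k=\operatorname{Re}(\mathbf b\eta_k)$. Also $\psi_{k+1}=X_\lambda\psi_k+\xi_k$ with i.i.d. Gaussian $\xi_k$, so

$$\eta_{k+1}-\lambda'\eta_k=\mathbf e_1^{\mathsf T}(X_\lambda-\lambda'I)^{\kappa+1}\psi_k+\mathbf e_1^{\mathsf T}(X_\lambda-\lambda'I)^\kappa\xi_k\approx0. \tag{13}$$

The first term is bounded by Lemma 8 and (10). The second is bounded using $\|(X_\lambda-\lambda'I)^\kappa\|\le M|\lambda-\lambda'|$.

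Subtracting the two filters gives

$$\hat x_{k+1}-\hat x'_{k+1}=F'(\hat x_k-\hat x_k')+(A-A')\hat x_k+(L-L')e_k\approx F'(\hat x_k-\hat x_k')+\operatorname{Re}(\mathbf b\eta_k),$$

since $x_k-\hat x_k$ and $e_k$ are $\tilde{\mathcal O}(1)$. Define

$$z_k=\hat x_k-\hat x'_k-\operatorname{Re}\big((\lambda'I-F')^{-1}\mathbf b\eta_k\big).$$

Then $z_0\approx0$, and (13) gives $z_{k+1}\approx F'z_k$. By contraction, $z_k\approx0$.

Next, let $\bar x_{k+i}$ be the state forecast made at time $k$, so that $\bar x_{k+1}=\hat x_{k+1}$. For $1\le i<H$,

$$\bar x_{k+i+1}-\bar x'_{k+i+1}=A'(\bar x_{k+i}-\bar x'_{k+i})+(A-A')\bar x_{k+i}.$$

Since $\bar x_{k+i}-x_{k+i}=\tilde{\mathcal O}(1)$, (13) shows that the last term is $\approx\operatorname{Re}(\mathbf b\lambda'^{\,i}\eta_k)$. Iterating, we obtain

$$\bar y_{k+H}-\bar y'_{k+H}\approx\operatorname{Re}(g\eta_k), \tag{14}$$

where

$$g=\lambda'CA'^{\,H-1}(\lambda'I-F')^{-1}\mathbf b+\sum_{j=0}^{H-2}\lambda'^{\,H-1-j}\,CEX_{\lambda'}^j\mathbf e_\kappa .$$

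**Size of $g$.** The first term of $g$ has norm at most $MH^{\kappa-1}$. In the second, substitute $X_{\lambda'}^j=\sum_{i<\kappa}\binom ji\lambda'^{\,j-i}(X_{\lambda'}-\lambda'I)^i$ and use $\sum_{j\le H-2}\binom ji=\binom{H-1}{i+1}$. This gives

$$\|g\|\ge\binom{H-1}{\kappa}\big\|CE(X_{\lambda'}-\lambda'I)^{\kappa-1}\mathbf e_\kappa\big\|-MH^{\kappa-1}.$$

The vector $(X_{\lambda'}-\lambda'I)^{\kappa-1}\mathbf e_\kappa$ has first coordinate $1$. Its image under $E$ is therefore an eigenvector of $A'$ with eigenvalue $\lambda'$. By detectability and compactness, the norm on the right is bounded away from zero on $\mathcal I$. Thus there is $H_0$ such that $\|g\|\ge H^\kappa/M$ for all $H\ge H_0$ and all $\omega'\in\mathcal I$.

**The state forecast.** The observer can compute $o_k=\tilde y_{k+H}-\bar y'_{k+H}$. By (13) and (14),

$$o_k\approx\operatorname{Re}(g\eta_k)+\Delta_k,\qquad o_{k-1}\approx\operatorname{Re}(g\bar\lambda'\eta_k)+\Delta_{k-1}.$$

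It follows that

$$\lambda'o_k-o_{k-1}\approx\mathrm i\sin(\omega')\,g\eta_k+\lambda'\Delta_k-\Delta_{k-1}.$$

For $T\le k<2T$, set

$$\tilde\eta_k=\frac{g^*(\lambda'o_k-o_{k-1})}{\mathrm i\sin(\omega')\|g\|^2},\qquad\tilde x_{k+1}=A'x_k+Bu_k+\operatorname{Re}(\mathbf b\tilde\eta_k).$$

This forecast is $\mathcal H_k$-measurable and does not use $\omega$. It differs from $Ax_k+Bu_k$ by $\operatorname{Re}(\mathbf b(\tilde\eta_k-\eta_k))$, whose norm is at most

$$MH^{-\kappa}\big(\|\Delta_k\|+\|\Delta_{k-1}\|\big)+\tilde{\mathcal O}(T^{-5/8}).$$

Summing squares gives $\mathcal D_N\le MH^{-2\kappa}\mathcal L_N+\Xi$, with $M$ independent of $\omega$ and of the policy. Lemmas 2 and 5 prove (b). ∎

## V. Examples

The marginally stable example in [1] has

$$A=\begin{bmatrix}1&0.5&0\\0&1&0.5\\0&0&0.9\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix},\qquad Q=0.01I .$$

Here $\kappa_{\rm r}=2$ and $\kappa_{\rm c}=0$. The bound (1) has order $H^9\beta^3\log^7N$, whereas Theorem 1 gives $H^3\log N$. Since $CA^j/j\to(0,\,0.5,\,2.5)$, the lower bound in Theorem 2(a) is asymptotic to $13H^3/1200$. For the stable example in [1], $\gamma=0$, so the coefficient of $\log N$ is bounded in $H$.

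The growth of $\|A^j\|$ does not determine the exponent. A scalar random walk and a planar rotation by an angle in $(0,\pi)$ both have $\|A^j\|=1$. Their exponents are $\gamma=1$ and $\gamma=2$, respectively.

## VI. Conclusion

The optimal almost-sure regret of online $H$-step-ahead prediction has order $H^{\max\{2\kappa_{\rm r}-1,\,2\kappa_{\rm c}\}}\log N$, in the sense of Theorems 1 and 2. One tuning-free algorithm attains this order for every horizon. The exact leading constant, finite-time bounds on the transient, and inputs generated by feedback are left for future work.

## Appendix

### A. Supplementary lemmas

**Lemma 6.** Let $\xi_i$ be $\mathcal G_i$-measurable and conditionally $\mathcal N(0,\Sigma_i)$ given $\mathcal G_{i-1}$. Let $g_i$ be $\mathcal G_{i-1}$-measurable. In (i) and (ii), assume $\|\Sigma_i\|\le s$ for a constant $s>0$. Each inequality below holds for all partial sums simultaneously, with probability at least $1-\delta$:

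(i) $\sum g_i^{\mathsf T}\xi_i\le\epsilon\sum\|g_i\|^2+\frac s{2\epsilon}\log\frac1\delta$, for any fixed $\epsilon>0$;

(ii) $\sum\|\xi_i\|^2\le2\sum\operatorname{tr}\Sigma_i+4s\log\frac1\delta$;

(iii) $\sum\frac{\|g_i\|^2+\operatorname{tr}\Sigma_i}{1+\|\Sigma_i\|}\le\sum\|g_i+\xi_i\|^2+2\log\frac1\delta$.

In particular, each holds almost surely with its last term replaced by $\Xi$.

*Proof.* For $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le s$,

$$\mathbb Ee^{tg^{\mathsf T}\xi}\le e^{t^2s\|g\|^2/2},\qquad\mathbb Ee^{\|\xi\|^2/(4s)}=\det\big(I-\tfrac{\Sigma}{2s}\big)^{-1/2}\le e^{\operatorname{tr}\Sigma/(2s)}.$$

For arbitrary $\Sigma$, the inequality $\log(1+x)\ge x/(1+x)$ gives

$$\mathbb Ee^{-\|g+\xi\|^2/2}=\frac{e^{-g^{\mathsf T}(I+\Sigma)^{-1}g/2}}{\det(I+\Sigma)^{1/2}}\le\exp\Big(-\frac{\|g\|^2+\operatorname{tr}\Sigma}{2(1+\|\Sigma\|)}\Big).$$

Each bound yields a nonnegative supermartingale starting at $1$, which ever exceeds $1/\delta$ with probability at most $\delta$. For (i), take $t=2\epsilon/s$. ∎

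**Lemma 7.** Let $Y_i=\Theta\Phi_i+b_i+\xi_i$ for $i\ge1$. Here $\Theta$ is $\mathcal G_0$-measurable, $\Phi_i$ and $b_i$ are $\mathcal G_{i-1}$-measurable, and $\xi_i$ is as in Lemma 6 with $\operatorname{tr}\Sigma_i\le s$. For $\tau>0$, put

$$V_i=\tau I+\sum_{j<i}\Phi_j\Phi_j^{\mathsf T},\qquad\tilde\Theta_i=\sum_{j<i}Y_j\Phi_j^{\mathsf T}V_i^{-1}-\Theta,\qquad h_i=\|\Phi_i\|_{V_i^{-1}}^2 .$$

With probability at least $1-2\delta$, for all $i$,

$$\|\tilde\Theta_iV_i^{1/2}\|_F^2+\frac12\sum_{j<i}\frac{\|\tilde\Theta_j\Phi_j\|^2}{1+h_j}\le\tau\|\Theta\|_F^2+4s\log\det\frac{V_i}\tau+16s\log\frac1\delta+6\sum_{j<i}\|b_j\|^2 .$$

*Proof.* Put $g_i=\tilde\Theta_i\Phi_i$ and $\Lambda_i=\|\tilde\Theta_iV_i^{1/2}\|_F^2$. Then $\Lambda_i$ is the ridge objective at $\Theta$ minus its minimum, and $\Lambda_1=\tau\|\Theta\|_F^2$. Sample $i$ increases the objective at $\Theta$ by $\|b_i+\xi_i\|^2$, and the minimum by $\|b_i+\xi_i-g_i\|^2/(1+h_i)$. Hence

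$$\Lambda_{i+1}-\Lambda_i+\frac{\|g_i\|^2}{1+h_i}=\frac{h_i\|b_i+\xi_i\|^2+2g_i^{\mathsf T}(b_i+\xi_i)}{1+h_i}\le\frac{2h_i\|\xi_i\|^2+2g_i^{\mathsf T}\xi_i+\|g_i\|^2/4}{1+h_i}+6\|b_i\|^2 .$$

Sum over $i$. Apply Lemma 6(i) to $g_i/(1+h_i)$ with $\epsilon=1/8$, and Lemma 6(ii) to $\sqrt{h_i/(1+h_i)}\,\xi_i$. The result follows from

$$\sum_{j<i}\frac{h_j}{1+h_j}\le\sum_{j<i}\log(1+h_j)=\log\det(V_i/\tau).\qquad∎$$

We repeatedly use the following consequence of the Gaussian tail bound and the Borel–Cantelli lemma. The largest modulus of polynomially many (in $T$) centered Gaussian variables, each of variance at most $v_T$, is $\mathcal O(\sqrt{v_T\log T})$.

**Lemma 8.** Let $\psi_{k+1}=X\psi_k+\xi_k$, where $(X-\lambda I)^r=0$, $r\ge1$ and $|\lambda|=1$. Let the $\xi_k$ be i.i.d. centered Gaussian, and let $\psi_0$ be centered Gaussian and independent of them. If $\nu_T-\lambda=\tilde{\mathcal O}(\delta)$ with $1/T\le\delta\le1$, then for each fixed $j\ge0$,

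$$\max_{k\le3T}\|(X-\nu_TI)^j\psi_k\|=\tilde{\mathcal O}(\delta^jT^{r-1/2}).$$

*Proof.* For $i<r$ and $k\le3T$, the Gaussian vector $(X-\lambda I)^i\psi_k$ has second moment at most $MT^{2(r-i)-1}$. It is therefore $\tilde{\mathcal O}(T^{r-i-1/2})$, uniformly in $k$. For $i\ge r$ it vanishes. Expand $(X-\nu_TI)^j$ in powers of $X-\lambda I$ and use $T^{-i}\le\delta^i$. ∎

### B. Proof of Lemma 3

Let $\Pi_\lambda$ be the spectral projector of $A$ at $\lambda$, and put $\hat x_k^\lambda=\Pi_\lambda\hat x_k$. For $|\lambda|<1$, this vector is $\tilde{\mathcal O}(1)$ uniformly for $k\le3T$. For $|\lambda|=1$, Lemma 8 applies on the range of $\Pi_\lambda$ with $r=\kappa_\lambda$.

*Step 1: Markov parameters.* Put $G_j=CF^jK$ and $G=[G_0,\dots,G_{p-1}]$. Then

$$y_k=GZ_k+CF^p\hat x_{k-p}+e_k .$$

The middle term decays faster than any power of $T$. The matrix $V=I+\sum_{k=p}^TZ_kZ_k^{\mathsf T}$ has norm $\tilde{\mathcal O}(T^{2\kappa+1})$, so $\log\det V=\tilde{\mathcal O}(1)$. Lemma 7 with $\delta=1/T$ and the Borel–Cantelli lemma give $(\hat G-G)V^{1/2}=\tilde{\mathcal O}(1)$.

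We next bound $V$ from below. Since $e_t=y_t-\sum_{j\ge0}G_j\zeta_{t-1-j}$, the vector $(e_t,u_t)_{k-p\le t<k}$ is, given $\mathcal F_{k-p-1}$, an invertible affine function of $Z_k$. Its linear part has norm at most $1+\sum_j\|G_j\|$. Hence $Z_k$ is conditionally Gaussian with covariance at least $\sigma^2I$, where $\sigma>0$ does not depend on $p$. For a unit vector $v$, it follows that

$$\mathbb E\big[e^{-(v^{\mathsf T}Z_k)^2/\sigma^2}\mid\mathcal F_{k-p-1}\big]\le3^{-1/2}.$$

Apply this at $k=p,2p,\dots,n_Tp$, where $n_T=\lfloor T/p\rfloor$. Markov's inequality gives

$$\mathbb P\big(v^{\mathsf T}Vv\le\sigma^2n_T/4\big)\le(e^{1/4}/\sqrt3)^{n_T}\le e^{-n_T/4}.$$

The unit sphere has a net of radius $T^{-\kappa-1}$ with $\exp(\mathcal O(\log^3T))$ points. Moving $v$ to the nearest net point changes $\|V^{1/2}v\|$ by $o(1)$. A union bound and the Borel–Cantelli lemma give $V^{-1}=\tilde{\mathcal O}(1/T)$. Therefore $\hat G-G=\tilde{\mathcal O}(T^{-1/2})$.

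Put $W_j=CA^jK$. From $A=F+LC$, the generating series satisfy

$$W(z)=(I-zG^y(z))^{-1}G(z),\qquad(I-zG^y(z))^{-1}=I+zW^y(z).$$

The pilot defines $\hat W$ from $\hat G$ by the first identity, modulo $z^p$. Work modulo $z^p$, with the sum of the coefficient norms as the norm. The inverse above has norm $\tilde{\mathcal O}(1)$, because $\|W_j\|$ grows at most polynomially. A Neumann series gives $\max_{j<p}\|\hat W_j-W_j\|=\tilde{\mathcal O}(T^{-1/2})$.

*Step 2: Minimal polynomials.* We have $\sum_iq_iW_{i+j}=CA^jq(A)K$. By minimality, these matrices vanish for all $j<n$ only if $q(A)=0$. So, for large $T$, the square root of the residual computed from $\hat W$ is at least $\|q\|/M$ for every $q$ of degree less than $d$. Here $\|q\|$ is the norm of the coefficient vector. All degrees below $d$ are therefore rejected.

The residual of $a$ is $\tilde{\mathcal O}(1/T)$, so degree $d$ is accepted, and the minimizer is unique. The difference $\hat a_T-a$ has degree less than $d$ and residual $\tilde{\mathcal O}(1/T)$. Hence $\hat a_T-a=\tilde{\mathcal O}(T^{-1/2})$. The same argument applies to $\hat c_T$.

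*Step 3: Clusters.* By Rouché's theorem, exactly $\kappa_\lambda$ roots of $\hat a_T$ lie within $\tilde{\mathcal O}(T^{-1/(2d)})$ of each eigenvalue $\lambda$. The clusters and their sizes are thus eventually correct. On a small fixed circle around $\lambda$,

$$\check\lambda=\frac1{2\pi\mathrm i\,\kappa_\lambda}\oint z\,\frac{\hat a_T'(z)}{\hat a_T(z)}\,dz .$$

This is a Lipschitz function of the coefficients near $a$, so $\check\lambda-\lambda=\tilde{\mathcal O}(T^{-1/2})$. The types are then eventually correct as well.

*Step 4: Frequencies.* Let $\lambda$ be oscillatory, and put $r=\kappa_\lambda$ and $t_0=T/2$. By (3), $s_t=Cf(A)\hat x_t+\tilde{\mathcal O}(1)$. For any other marginal eigenvalue $\nu$, Lemma 8 with $\delta=T^{-1/2}$ and $j=2\kappa_\nu$ gives $f(A)\hat x_t^\nu=\tilde{\mathcal O}(T^{-1/2})$. Hence

$$s_t=Cf(A)\hat x_t^\lambda+\tilde{\mathcal O}(1)=f(\lambda)C\hat x_t^\lambda+\tilde{\mathcal O}(1+T^{r-3/2}), \tag{15}$$

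and $|f(\lambda)|$ has a positive limit.

The nonzero matrix $Y=(A-\lambda I)^{r-1}\Pi_\lambda$ satisfies $CA^iYA^jK=\lambda^{i+j}CYK$, so minimality forces $CYK\ne0$. Consequently $\mathbb E\|C\hat x_{t_0}^\lambda\|^2\ge T^{2r-1}/M$ for large $T$. The real or imaginary part of some coordinate is then Gaussian with variance of this order. Thus

$$\mathbb P\big(\|C\hat x^\lambda_{t_0}\|\le T^{r-1/2}/\log^2T\big)\le M/\log^2T,$$

which is summable over powers of two. By (15), $\|s_{t_0}\|^{-1}=\tilde{\mathcal O}(T^{1/2-r})$.

The noise entering between $t_0$ and $t_0+\ell$ has a Gaussian effect of size $\tilde{\mathcal O}(\ell^{r-1/2})$ on $\hat x^\lambda$. Therefore

$$\hat x^\lambda_{t_0+\ell}-\lambda^\ell\hat x_{t_0}^\lambda=\sum_{j=1}^{r-1}\binom\ell j\lambda^{\ell-j}(A-\lambda I)^j\hat x_{t_0}^\lambda+\tilde{\mathcal O}(\ell^{r-1/2}).$$

This is $\tilde{\mathcal O}(\ell^{1/2})$ if $r=1$, and $\tilde{\mathcal O}(\ell T^{r-3/2})$ if $r\ge2$. In both cases it is $\tilde{\mathcal O}(\ell\delta_rT^{r-1/2})$. The first equality in (15) now yields

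$$s_{t_0}^*s_{t_0+\ell}=\|s_{t_0}\|^2\lambda^\ell\big(1+\tilde{\mathcal O}(\ell\delta_r)\big).$$

Since $\ell|\check\lambda-\lambda|\to0$, the principal argument in (6) equals $\ell\operatorname{Arg}(\lambda/\check\lambda)+\tilde{\mathcal O}(\ell\delta_r)$. Hence $\hat\lambda-\lambda=\tilde{\mathcal O}(\delta_r)$. Conjugate clusters receive conjugate estimates, so the polynomials (7) are real.

*Step 5: Proof of (11).* We treat each eigenvalue separately.

- If $\lambda=\pm1$, both $q_T^u(A)$ and $q_T^x(A)$ vanish on the range of $\Pi_\lambda$.
- If $|\lambda|<1$, both contain the factor $(A-\hat\lambda I)^{\kappa_\lambda+1}$. On that range it has norm $\mathcal O(|\hat\lambda-\lambda|^2)=\tilde{\mathcal O}(1/T)$, while $\hat x_k^\lambda=\tilde{\mathcal O}(1)$.
- If $\lambda$ is oscillatory, then $q_T^u(A)\Pi_\lambda=\mathcal O(|\hat\lambda-\lambda|)=\tilde{\mathcal O}(T^{-5/8})$. Lemma 8 with $j=\kappa_\lambda+1$ and (10) give $q_T^x(A)\hat x_k^\lambda=\tilde{\mathcal O}(T^{-3/4})$. ∎

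### C. Proof of Lemma 4

Fix a stage $S$, and work on the $\mathcal F_S$-measurable event that its pilot succeeds with degrees $d$ and $d'$. By Lemma 3, this event occurs for all large $S$ almost surely. Asymptotic notation here refers to $S\to\infty$, and nothing depends on $H$.

*Step 1: Bias.* Let $c^\sharp(z)=z^{d'}c(1/z)$. Since $c(F)=0$, the series $\mathsf N(z)=c^\sharp(z)(I-zF)^{-1}K$ is a polynomial of degree less than $d'$. By (3), $\hat x_{k+1}=(\mathsf N/c^\sharp)(\mathsf z)\zeta_k$.

The series $1/c^\sharp$ has absolutely summable coefficients, because $F$ is stable. In the $\ell_1$ norm of the coefficients, Lemma 3 and a Neumann series give

$$1/\hat c^\sharp=\mathcal O(1),\qquad\vartheta:=1-c^\sharp/\hat c^\sharp=\tilde{\mathcal O}(S^{-1/2}).$$

Consider the identity

$$\frac1{c^\sharp}=\frac1{(\hat c^\sharp)^J}\Big[(\hat c^\sharp)^{J-1}\sum_{i<J}\vartheta^i\Big]+\frac{\vartheta^J}{c^\sharp}.$$

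The bracket is a polynomial of degree at most $(J-1)d'$ with bounded coefficients. It follows that

$$\hat x_{k+1}=\Omega\phi_k+\vartheta(\mathsf z)^J\hat x_{k+1},$$

where $\Omega=\mathcal O(1)$ is $\mathcal F_S$-measurable. We have $\max_{t\le2S^2}\|\hat x_t\|=\tilde{\mathcal O}(S^{2d-1})$ and $J=4d+2$. The last term is therefore $\tilde{\mathcal O}(S^{-2})$ throughout the stage.

Iterating (3) gives

$$Y_k=\Theta\Phi_k+b_k+\xi_k,\qquad\sum_{S\le k<2S^2}\|b_k\|^2=\tilde{\mathcal O}(S^{-2}). \tag{16}$$

Here $\Theta=[\Theta^\phi,\Theta^u]=\mathcal O(1)$ is $\mathcal F_S$-measurable, $b_k$ is $\mathcal F_k$-measurable, and $\xi_k$ is a fixed linear function of $e_{k+1},\dots,e_{k+D}$. The blocks of $\Theta^\phi\phi_k+b_k$ are $CA^i\hat x_{k+1}$ for $0\le i<D$. The first block column of $\Theta^u$ is $(0,CB,\dots,CA^{2d-1}B)$.

*Step 2: Growth of the regressors.* By the Cayley–Hamilton theorem, $A^{Dn}=\sum_{i=1}^n\pi_iA^{D(n-i)}$ for fixed scalars $\pi_i$. Expand each output in $y_t-\sum_i\pi_iy_{t-iD}$ from the state $\hat x_{t-nD}$. The state cancels, leaving a fixed finite combination of innovations and inputs. Thus

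$$\max_{t\le3S^2}\Big\|\zeta_t-\sum_i\pi_i\zeta_{t-iD}\Big\|=\mathcal O(\sqrt{\log S}).$$

The filter $(\hat c^\sharp)^{-J}$ commutes with delays and has bounded $\ell_1$ norm. So the same bound holds for $\Phi_k-\sum_i\pi_i\Phi_{k-iD}$ when $k<2S^2$.

For $k\ge2S$ and $S\ge nD$, each $\Phi_{k-iD}$ appears in $V_k$, and hence $\|\Phi_{k-iD}\|_{V_k^{-1}}\le1$. Since also $V_k\succeq(\log S)I$, the triangle inequality gives

$$\max_{2S\le k<2S^2}\|\Phi_k\|_{V_k^{-1}}=\mathcal O(1). \tag{17}$$

*Step 3: Regression error.* Apply Lemma 7 to (16) on each residue class modulo $D$, with $\tau=\log S$ and $\delta=1/S$. The filtration is generated by all inputs and the innovations up to time $k$. The regressors have fixed dimension and polynomial size, so the right side of Lemma 7 is $\mathcal O(\log S)$. Put $\tilde\Theta_k=\hat\Theta_k-\Theta$. Using (17), $V_k\succeq(\log S)I$ and the Borel–Cantelli lemma, we obtain

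$$\sum_{2S\le k<2S^2}\|\tilde\Theta_k\Phi_k\|^2=\mathcal O(\log S),\qquad\max_{2S\le k<2S^2}\|\tilde\Theta_k\|_F=\mathcal O(1). \tag{18}$$

The second bound shows that the $\hat\Psi_{k,i}$ are bounded.

*Step 4: Separating the two errors.* We have $\tilde\Theta_k\Phi_k=\tilde\Theta_k^\phi\phi_k+\tilde\Theta_k^uU_k$. Both $\tilde\Theta_k$ and $\phi_k$ are $\mathcal F_k$-measurable, while $U_k$ is standard Gaussian and independent of $\mathcal F_k$. Apply Lemma 6(iii) on each residue class modulo $D$, now with filtration $\mathcal F_k$ and $\delta=1/S$. Together with (18), it gives

$$\sum_{2S\le k<2S^2}\big(\|\tilde\Theta_k^\phi\phi_k\|^2+\|\tilde\Theta_k^u\|_F^2\big)=\mathcal O(\log S).$$

By (16), the sum of $\sigma_k^2$ over the stage is $\mathcal O(\log S)$. Since $\log S$ doubles from one stage to the next, its sum over the stages with $2S\le N$ is at most $2\log N$. ∎

### D. Proof of Lemma 5

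Define a reference law $\mathbb Q$ by keeping the inputs and the observation equation, and setting $x_0\sim\mathcal N(0,I)$ and $x_{k+1}=\tilde x_{k+1}+w_k$. This law does not depend on $\theta$. Let $\varrho_{\theta,T}$ be the density of $\mathbb P_\theta$ with respect to $\mathbb Q$ on $\mathcal H_T$.

Put $g_k=A_\theta x_k+B_\theta u_k-\tilde x_{k+1}$ and fix $\epsilon\in(0,1/4)$. Under $\mathbb P_\theta$, Lemma 6(i) gives

$$\log\varrho_{\theta,T}=\log\varrho_{\theta,0}+\tfrac12\mathcal D_T+\sum_{k<T}g_k^{\mathsf T}Q^{-1}w_k\le\big(\tfrac12+\epsilon\big)\mathcal D_T+\Xi. \tag{19}$$

Consider the event

$$\mathcal E_{\theta,T}=\big\{|\hat\theta_T-\theta|\le T^{-1/2+\epsilon},\ \ \varrho_{\theta,T}\le T^{1/2-2\epsilon}\big\}.$$

A change of measure and Tonelli's theorem give

$$\int\mathbb P_\theta(\mathcal E_{\theta,T})\,d\theta\le T^{1/2-2\epsilon}\,\mathbb E_{\mathbb Q}\int\mathbf 1\{|\hat\theta_T-\theta|\le T^{-1/2+\epsilon}\}\,d\theta\le2T^{-\epsilon}.$$

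This is summable over powers of two. For almost every $\theta$, therefore, only finitely many of these events occur, $\mathbb P_\theta$-almost surely. The first condition in $\mathcal E_{\theta,T}$ eventually holds by hypothesis, so eventually $\varrho_{\theta,T}>T^{1/2-2\epsilon}$.

Combining this with (19) and letting $\epsilon\downarrow0$ along a sequence gives $\liminf_T\mathcal D_T/\log T\ge1$. Since $\mathcal D_N$ is nondecreasing, the same bound holds along all integers $N$. ∎
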